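# Two-Sided Kernel Bounds on the Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We define a dependence functional, the locally normalised kernel mutual information (LKMI), which is computed in closed form from Gram matrices. For a class of Parzen windows that includes the Laplace, Matérn and Student densities, we prove that it lies within a constant factor of the Shannon mutual information of the Parzen estimate. This holds for every sample and bandwidth, near independence or far from it, and needs no lower bound on any density. The LKMI is also a consistent estimator of the mutual information. We then determine when the original kernel mutual information (KMI) gives an upper bound valid for all samples. Among infinitely divisible windows with regular tails, it does so exactly for those of finite variation, and it also fails for the Gaussian window. For the Laplace window the optimal bound is $\log(1+8\,\mathrm{KMI})$. Finally, we prove that the multivariate KMI bounds the Gaussian mutual information, which answers a question of Gretton, Herbrich, Smola, Bousquet and Schölkopf.

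**Keywords:** independence, mutual information, kernel, Parzen window estimate, infinite divisibility

## 1. Introduction

A natural way to measure dependence in a sample is to smooth it with a Parzen window and take the mutual information $\widehat I$ of the resulting density. This is an integral of the logarithm of a mixture, and is normally evaluated on a grid or by simulation. Criteria based on reproducing kernel Hilbert spaces (RKHSs), by contrast, need only Gram matrices (Bach and Jordan, 2002; Gretton et al., 2005a,b). Much is known about when these criteria vanish (Lyons, 2013; Szabó and Sriperumbudur, 2018). Less is known about how their size compares with that of $\widehat I$.

Gretton et al. (2005b, Theorem 16) showed that their kernel mutual information (KMI) is an approximate upper bound on the *Gaussian* mutual information of the Parzen estimate, which agrees with $\widehat I$ to second order at independence. The theorem concerns two scalar variables with a density bounded away from zero on a compact set. It also assumes that the minimum of each marginal estimate over this set is close to its minimum over the sample. No reverse inequality is given. The extension to more variables, and the relation of the Hilbert–Schmidt criterion (HSIC) to the mutual information, are left open there.

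The closest later result is due to Bach (2022, Section 4.1), who bounds a smoothed Kullback–Leibler (KL) divergence from above by the von Neumann relative entropy of covariance operators. This holds far from independence, but the resulting functional can exceed $\widehat I$ by an arbitrarily large factor, as can the KMI (Appendix B). Among other results, HSIC gives a lower bound on the mutual information (Xu et al., 2024), the normalised criterion of Fukumizu et al. (2008) converges to the mean square contingency, and Bach (2026) obtains closed form spectral estimates of the KL divergence. The mixture bounds of Nielsen and Sun (2016) and Kolchinsky and Tracey (2017) concern additive errors, whereas near independence it is the relative error that matters. We know of no earlier closed form statistic that has been shown to be comparable to $\widehat I$ uniformly over samples.

Our main result provides such a statistic. The KMI normalises the covariance operator by one number, the smallest estimated density. We normalise each point separately, and prove that the resulting functional satisfies

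$$C^{-1}\,\mathrm{LKMI}\;\le\;\widehat I\;\le\;C\,\mathrm{LKMI},$$

where $C$ does not depend on the data, the sample size or the bandwidths. We also find when the original KMI remains an upper bound once the density assumptions are dropped. Table 1 compares these results.

| Functional | Quantity bounded | Direction | Assumptions on the data |
|---|---|---|---|
| KMI (Gretton et al., 2005b) | Gaussian approximation to $\widehat I$ | upper, approximate | density bounded below |
| von Neumann (Bach, 2022) | smoothed mutual information | upper | compact domain |
| KMI (Theorems 12, 13) | $\widehat I$ | upper, optimal for Laplace | none |
| LKMI (Theorem 7) | $\widehat I$ | upper and lower | none |

*Table 1: Kernel bounds on the smoothed mutual information of a sample.*

Our results are theoretical, and we report no experiments. The constant $C$ depends on the dimension and has not been optimised. The two-sided bound does not cover the Gaussian window.

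Section 2 introduces the LKMI (Definition 5), and gives the two-sided bound (Theorem 7) and consistency (Theorem 10). Section 3 treats the original KMI: Theorem 12 is the criterion on the window, Theorem 13 the optimal Laplace bound, and Theorem 14 the multivariate bound. The longer proofs are in Appendix A.

## 2. The Locally Normalised Kernel Mutual Information

We recall the Parzen estimate and the KMI in Section 2.1, and describe our class of windows in Section 2.2. The main theorem is in Section 2.3. Section 2.4 deals with the large sample limit.

### 2.1 Parzen Windows and the KMI

A *window* is an even, bounded, continuous, strictly positive probability density. We consider $n\ge2$ variables with values in $\mathbb R^{d_1},\dots,\mathbb R^{d_n}$ and windows $\kappa_1,\dots,\kappa_n$, and put $d=\sum_i d_i$ and $\kappa=\bigotimes_i\kappa_i$. For a probability measure $P$ on $\mathbb R^d$ with marginals $P_i$, write

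$$Q=\bigotimes_iP_i,\qquad p=\kappa*P,\qquad q=\kappa*Q,\qquad \widehat I(P)=\int_{\mathbb R^d}p\log\frac pq .$$

We identify a sample of size $m$, in which points may repeat, with its empirical measure. Then $\widehat I$ is the mutual information of the Parzen estimate.

The RKHS kernels are $k_i(x,x')=(\kappa_i*\kappa_i)(x-x')$, with product $k$. Thus $\iint k\,d\mu\,d\mu=\|\kappa*\mu\|^2$ for every finite signed measure $\mu$, where $\|\cdot\|$ is the $L^2$ norm. We write $\mathbf K_i$ for the Gram matrices, $\mathbf H=\mathbf I-m^{-1}\mathbf 1\mathbf 1^\top$, and $\widetilde{\mathbf K}_i=\mathbf H\mathbf K_i\mathbf H$.

**Definition 1 (KMI; Gretton et al., 2005b)** *For a sample, let $\nu_i$ be the minimum of $p_i=\kappa_i*P_i$ over the observed values of the $i$th variable, and let $\nu=\min_i\nu_i$. For $n=2$,*

$$\mathrm{KMI}=-\frac12\sum_j\log\left(1-s_j^2/\nu^2\right),$$

*where the $s_j^2$ are the eigenvalues of $m^{-2}\widetilde{\mathbf K}_1\widetilde{\mathbf K}_2$. We set $\mathrm{KMI}=\infty$ if some $s_j\ge\nu$.*

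The non-zero $s_j$ are the singular values of the integral operator with kernel $p-q$. In particular,

$$\mathrm{HSIC}:=\|p-q\|^2=\sum_js_j^2\le2\nu_1\nu_2\,\mathrm{KMI}.\tag{1}$$

We write $a\lesssim b$ when $a\le Cb$ for a constant independent of the data, and $a\asymp b$ when also $b\lesssim a$.

### 2.2 Admissible Windows

By the Lévy–Khintchine formula (Sato, 1999), an infinitely divisible window has characteristic function $\widehat\kappa=e^{-\psi}$, where

$$\psi(\omega)=\tfrac12\omega^\top\Sigma\omega+\int(1-\cos\omega\cdot z)\,\Lambda(dz).$$

Here $\Sigma\succeq0$, and $\Lambda$ is a symmetric measure with $\Lambda(\{0\})=0$ and $\int\min(1,|z|^2)\,d\Lambda<\infty$. The window has *finite variation* if $\Sigma=0$ and $\int\min(1,|z|)\,d\Lambda<\infty$.

A positive continuous function $F$ is *moderate*, with rate $A\ge0$, if $F(x+z)\lesssim e^{A|z|}F(x)$ for all $x,z$. Products and real powers of moderate functions are moderate.

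**Definition 2 (Regular tails)** *A window $\kappa$ has regular tails if it is moderate, and there is a moderate $\theta$ with $\theta*\kappa\lesssim\kappa$ and $\int\kappa^2/\theta<\infty$.*

This property passes to tensor products. Our normalisation uses a second density estimate, built from a smoother density with the same tails.

**Definition 3 (Admissible windows)** *Let the $\kappa_i$ be infinitely divisible windows with regular tails. Let $\eta=\bigotimes_i\eta_i$ be a product of probability densities, called the companions. The pair $(\kappa,\eta)$ is admissible if, for some $b>B\ge0$, the function $\widehat\kappa$ is moderate with rate $B$, and $\eta$ extends holomorphically to the tube $T_b=\{x+\mathrm iy:|y|<b\}$ with*

$$\kappa(x)\lesssim\operatorname{Re}\eta(x+\mathrm iy),\qquad|\eta(x+\mathrm iy)|\lesssim\kappa(x).\tag{2}$$

**Lemma 4 (Examples)** *Write $\langle x\rangle=(1+x\cdot x)^{1/2}$.*

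1. *Infinitely divisible windows with regular tails and finite variation always have admissible companions.*
2. *The Matérn windows, $\widehat\kappa_i=\langle\omega\rangle^{-2s}$ with $s>d_i/2$, are of this kind, and one may take $\eta_i\propto\langle x\rangle^{s-(d_i+1)/2}e^{-\langle x\rangle}$. The case $s=(d_i+1)/2$ is the Laplace window $\kappa_i\propto e^{-|x|}$.*
3. *The Student windows, $\kappa_i\propto\langle x\rangle^{-a}$ with $a>d_i$, are admissible with $\eta_i\propto\kappa_i(\cdot/\ell)$ for all large enough $\ell$.*

The proof is in Appendix A.1.

### 2.3 The Two-Sided Bound

For $a\ge0$ and $a'>0$, Taylor's formula gives

$$W(a,a'):=\int_0^1\frac{1-t}{ta+(1-t)a'}\,dt=\frac{a\log(a/a')-a+a'}{(a-a')^2},\tag{3}$$

where the last expression is read as $1/(2a)$ when $a=a'$. Hence $W(a,a')\le1/a'$, and

$$\widehat I(P)=\int(p-q)^2\,W(p,q).\tag{4}$$

This representation of the KL divergence by weighted $\chi^2$ divergences is classical, and is also used by Bach (2026). In (4) the weight is applied after smoothing. If it is applied before smoothing, the integral reduces to kernel evaluations.

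**Definition 5 (LKMI)** *For compactly supported $P$, put $w=W(\eta*P,\eta*Q)^{1/2}$ and $\mu=P-Q$. Then*

$$\mathrm{LKMI}(P):=\iint k(x,x')\,w(x)w(x')\,\mu(dx)\mu(dx')=\|\kappa*(w\mu)\|^2 .$$

**Lemma 6 (Empirical LKMI)** *For a sample $(x_j,y_j)_{j\le m}$ of two variables, let $\mathbf E_{jl}=\eta_1(x_j-x_l)$, $\mathbf F_{jl}=\eta_2(y_j-y_l)$, and*

$$\mathbf M_{jl}=\mathbf H_{jl}\;W\!\left(\frac{(\mathbf E\mathbf F^\top)_{jl}}m,\ \frac{(\mathbf E\mathbf 1)_j(\mathbf F\mathbf 1)_l}{m^2}\right)^{1/2}.$$

*Then $\mathrm{LKMI}=m^{-2}\operatorname{tr}(\mathbf K_1\mathbf M\mathbf K_2\mathbf M^\top)$.*

**Proof** We have $P-Q=m^{-1}\sum_{j,l}\mathbf H_{jl}\delta_{(x_j,y_l)}$. The two arguments of $W$ are the values of $\eta*P$ and $\eta*Q$ at $(x_j,y_l)$. ∎

The LKMI is therefore HSIC with a reweighted centring matrix, and costs $O(m^3)$ operations. The following is our main theorem.

**Theorem 7 (The LKMI is equivalent to the mutual information)** *For each admissible pair $(\kappa,\eta)$ there is a constant $C$ such that*

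$$C^{-1}\,\mathrm{LKMI}(P)\le\widehat I(P)\le C\,\mathrm{LKMI}(P)$$

*for every compactly supported $P$, and in particular for every sample. The same $C$ applies when each pair $(\kappa_i,\eta_i)$ is rescaled to an arbitrary bandwidth.*

The difficulty is that $P-Q$ is a signed measure whose terms can cancel almost completely on smoothing. Pointwise bounds on $w$ do not ensure that this cancellation survives multiplication by $w$. The next result, proved in Appendix A.3, shows that it does.

**Proposition 8 (Exchanging smoothing and weighting)** *Let $(\kappa,\eta)$ be admissible. Uniformly over all probability measures $P,Q$ and all compactly supported finite signed measures $\mu$, the weight $w=W(\eta*P,\eta*Q)^{1/2}$ satisfies*

$$\|\kappa*(w\mu)\|^2\asymp\int(\kappa*\mu)^2\,W(\kappa*P,\kappa*Q).$$

**Proof of Theorem 7** Take $\mu=P-Q$ and use (4). Since $W$ is homogeneous of degree $-1$, both functionals are unchanged when a variable is rescaled together with its window and companion. This gives the statement about bandwidths. ∎

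The multivariate KMI detects only pairwise dependence. The LKMI detects all dependence, and can be organised to have cost linear in $n$.

**Corollary 9 (Mutual independence)** *Let $\mathrm{LKMI}_i$ be the bivariate LKMI between the $i$th variable and the block of all earlier variables. In the setting of Theorem 7, $\widehat I\asymp\sum_{i=2}^n\mathrm{LKMI}_i$. The sum vanishes if and only if $P=Q$, and for a sample it is computed in $O(nm^3)$ operations.*

**Proof** By the chain rule, $\widehat I$ is the sum of the corresponding bivariate smoothed mutual informations. Partial products of an admissible pair are admissible, as is seen by setting the remaining coordinates to zero. Theorem 7 and Lemma 6 thus apply to each term. Finally, $\widehat I=0$ means $\kappa*P=\kappa*Q$, and $\widehat\kappa$ has no zeros. ∎

### 2.4 Convergence to the Mutual Information

The constant in Theorem 7 disappears in the usual large sample limit. No smoothness, boundedness or positivity of the density is needed.

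**Theorem 10 (Consistency)** *Let $(\kappa,\eta)$ be admissible. Let $P$ have a density $f$ and mutual information $I=D_{\mathrm{KL}}(P\|Q)\in[0,\infty]$, and suppose $\int|x|^s(f+\kappa)<\infty$ for some $s>0$. Compute the LKMI from $m$ i.i.d. observations, with windows and companions rescaled to bandwidth $h_m$. If $h_m\to0$ and $mh_m^d\to\infty$, then $\mathrm{LKMI}\to I$ in probability.*

The proof is in Appendix A.4.

## 3. Exact Upper Bounds from the Original KMI

We now ask whether the KMI itself bounds $\widehat I$ for all samples. Section 3.1 gives a criterion on the window, Section 3.2 the optimal bound for the Laplace window, and Section 3.3 the extension to more variables.

### 3.1 A Criterion on the Window

The KMI uses the density estimates only at the sample points, although they can be much smaller elsewhere. For windows of finite variation this costs only a constant.

**Lemma 11 (The sample minimum suffices)** *Let $\kappa$ be an infinitely divisible window with regular tails and finite variation. There is a constant $c_\kappa$ such that, for every probability measure $R$, finite set $S$, and signed measure $\mu$ on $S$,*

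$$\int\frac{(\kappa*\mu)^2}{\kappa*R}\le\frac{c_\kappa}{\min_S\kappa*R}\,\|\kappa*\mu\|^2.\tag{5}$$

This is proved in Appendix A.5.

**Theorem 12 (Finite variation is necessary and sufficient)** *Let $n=2$, and let both variables have the same infinitely divisible window $\kappa_1$.*

1. *If $\kappa_1$ has finite variation and regular tails, then every sample satisfies $\widehat I\le\log(1+2c_{\kappa_1}^2\mathrm{KMI})$.*
2. *If $\kappa_1$ does not have finite variation, there is a sequence of samples along which $\sup|p/q-1|\to0$, $\mathrm{KMI}>0$, and $\widehat I/\mathrm{KMI}\to\infty$.*

**Proof** Take $R=P_i$ and $S=\operatorname{supp}P_i$ in (5). For each $i$ this is an inequality between two positive semidefinite matrices indexed by $S$. Such inequalities are preserved by Kronecker products, so

$$\int\frac{(p-q)^2}q\le\frac{c_{\kappa_1}^2}{\nu_1\nu_2}\,\mathrm{HSIC}.$$

Jensen's inequality gives $\widehat I\le\log\left(1+\int(p-q)^2/q\right)$, and part 1 follows from (1). Part 2 is proved in Appendix A.6. ∎

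Finite variation implies $\psi(\omega)=o(|\omega|)$, so part 2 applies to the Gaussian and Student windows. For Student windows, therefore, the KMI fails as an upper bound while the LKMI is accurate on both sides. There is no conflict with Theorem 16 of Gretton et al. (2005b), which integrates only over a set where the density is bounded below. The Gaussian case is related to the result of Jung and Gao (2026) that the Hellinger distance between Gaussian mixtures is not bounded by a multiple of their total variation distance.

### 3.2 The Optimal Bound for the Laplace Window

**Theorem 13 (Sharp form of the KMI bound)** *For two scalar variables with window $\frac12e^{-|x|}$, inequality (5) holds with $c_\kappa=2$ when $R$ is supported on $S$, and every sample satisfies*

$$\widehat I\le\log(1+8\,\mathrm{KMI}).$$

*For every $t>0$ there is a sequence of samples with $\mathrm{KMI}\to t$ and $\widehat I\to\log(1+8t)$.*

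The proof is in Appendix A.7.

### 3.3 The Multivariate KMI

For $c>0$, let $\mathbf B_c$ be the block matrix with identity blocks on the diagonal, and blocks $\frac c{m\nu}\widetilde{\mathbf K}_i^{1/2}\widetilde{\mathbf K}_j^{1/2}$ off it. Put $\mathrm{KMI}_c=-\frac12\log\det\mathbf B_c$ if $\mathbf B_c\succ0$, and $\mathrm{KMI}_c=\infty$ otherwise. The multivariate KMI of Gretton et al. (2005b, Definition 21) is $\mathrm{KMI}_1$.

Given domains $\mathcal X_i$, let $V_{ij}:L^2(\mathcal X_j)\to L^2(\mathcal X_i)$ have kernel $(p_{ij}-p_ip_j)/\sqrt{p_ip_j}$ for $i\ne j$, where $p_{ij}$ is the pairwise Parzen estimate. Put $V_{ii}=0$. The Gaussian mutual information is $\mathrm{GMI}=-\frac12\log\det(I+[V_{ij}])$. For $n=2$ this is the fine grid form of their Definition 13. Part 1 below answers the question about this quantity in their Section 6.2.

**Theorem 14 (The multivariate KMI bounds the GMI)** *Consider any sample of $n\ge2$ variables.*

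1. *For arbitrary windows, suppose $p_i\ge\nu$ on $\mathcal X_i$, and let the convolutions defining $k_i$ be taken over $\mathcal X_i$. Then $\mathrm{GMI}\le\mathrm{KMI}_1$.*
2. *If $\mathcal X_i=\mathbb R^{d_i}$ and the windows are as in Lemma 11, then $\mathrm{GMI}\le\mathrm{KMI}_c$ with $c=\max_ic_{\kappa_i}$.*

**Proof** Let $x_{i,l}$ be the observations of the $i$th variable. Define $U_i:\mathbb R^m\to L^2(\mathcal X_i)$ by

$$U_ia=(mp_i)^{-1/2}\sum_l(\mathbf Ha)_l\,\kappa_i(\cdot-x_{i,l}).$$

Then $V_{ij}=U_iU_j^*$ for $i\neq j$. In both cases $U_i^*U_i\preceq\frac c{m\nu}\widetilde{\mathbf K}_i$, with $c=1$ in the first. Hence $U_i=S_i(\frac c{m\nu}\widetilde{\mathbf K}_i)^{1/2}$ for a contraction $S_i$ into the finite dimensional range of $U_i$.

We may assume $\mathbf B_c\succ0$. A Gaussian vector $(\xi_1,\dots,\xi_n)$ with covariance $\mathbf B_c$ has mutual information $\mathrm{KMI}_c$. With independent standard Gaussian $\xi_i'$, the vectors $S_i\xi_i+(I-S_iS_i^*)^{1/2}\xi_i'$ have joint covariance $I+[V_{ij}]$, and so have mutual information GMI. Processing the blocks separately cannot increase the mutual information. ∎

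## 4. Conclusions and Outlook

### 4.1 Conclusions

For admissible windows, a reweighting of HSIC determines the mutual information of the Parzen estimate up to a constant factor on every sample, and converges to the true mutual information. The global normalisation of the KMI gives only an upper bound, and among infinitely divisible windows even this requires finite variation.

### 4.2 Directions for Future Study

It would be useful to know the best constant in Theorem 7, its growth with the dimension, and the best choice of companion. We do not know whether some other closed form statistic is equivalent to $\widehat I$ for the Gaussian window. Rates in Theorem 10, and the behaviour of the LKMI as a contrast for independent component analysis, also remain to be studied.

## Appendix A. Proofs

We will twice use the following identity, in which $z=(z_1,z')$:

$$\frac1\pi\int_{\mathbb R}\frac{1-\cos(tz_1+\omega'\cdot z')}{1+t^2}\,dt=1-e^{-|z_1|}\cos(\omega'\cdot z')\ \ge\ 1-e^{-|z_1|}.\tag{6}$$

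Taking $\omega'=0$ shows that finite variation is equivalent to $\int\psi(te_j)(1+t^2)^{-1}dt<\infty$ for every coordinate vector $e_j$.

### A.1 Proof of Lemma 4

Suppose that each $\eta_i\asymp\kappa_i$ is holomorphic on a tube, and that

$$\sup_x\left|\eta_i(x+\mathrm iy)/\eta_i(x)-1\right|\to0\quad\text{as }y\to0.\tag{7}$$

Then (2) holds for some $b>0$. Under finite variation,

$$|\psi(\omega+\xi)-\psi(\omega)|\le|\xi|\int_{|z|\le\varepsilon}|z|\,d\Lambda+2\Lambda(|z|>\varepsilon),$$

so $\widehat\kappa$ is moderate with every positive rate, and the pair is admissible.

For part 1, take $\eta_i=\kappa_i*\varphi$, with $\varphi$ the standard normal density. Since $\kappa_i$ is moderate, $\eta_i\asymp\kappa_i$ and

$$|\eta_i(x+\mathrm iy)-\eta_i(x)|\lesssim\kappa_i(x)\int e^{A|z|}|\varphi(z+\mathrm iy)-\varphi(z)|\,dz.$$

This gives (7).

For part 2, the Matérn window is a Gaussian variance mixture with a gamma mixing law, and so is infinitely divisible. It has finite variation by (6). The standard asymptotics of the Bessel function $K$ give $\kappa_i\asymp\langle x\rangle^{s-(d_i+1)/2}e^{-|x|}$, so $\theta=e^{-3|x|/2}$ satisfies Definition 2. For $\zeta=x+\mathrm iy\in T_{1/2}$ we have $\operatorname{Re}(1+\zeta\cdot\zeta)\ge\frac34+|x|^2$. Thus $\langle\zeta\rangle$ and $\log\langle\zeta\rangle$ are holomorphic there with bounded gradients, which gives (7).

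For part 3, the Student window is a Gaussian variance mixture with an inverse gamma mixing law, which is infinitely divisible (Grosswald, 1976). We may take $\theta=\kappa_i$. The Bessel asymptotics give $\widehat\kappa_i\asymp\langle\omega\rangle^{(a-d_i-1)/2}e^{-|\omega|}$, so $\widehat\kappa$ is moderate with some rate $B$. Fix $b>B$. The gradient of $\log\eta$ is $O(1/\ell)$ on $T_{\ell/2}$, so (2) holds on $T_b$ once $\ell$ is large. ∎

### A.2 Removing the Large Jumps

Let $\kappa$ be an infinitely divisible window with regular tails. Let $\Lambda'$ be the restriction of $\Lambda$ to $\{|z|>1\}$, and $\lambda$ its mass. Then $\kappa=\beta*\sigma$, where $\beta=e^{-\lambda}\sum_j(\Lambda')^{*j}/j!$ and $\sigma$ is the infinitely divisible law with parameters $\Sigma$ and $\Lambda-\Lambda'$.

The measure $\beta$ has the convolution inverse $\beta^{-1}=e^\lambda\sum_j(-\Lambda')^{*j}/j!$, and

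$$|\beta^{-1}|\le e^{2\lambda}\beta,\qquad\widehat\kappa\le\widehat\sigma\le e^{2\lambda}\widehat\kappa.\tag{8}$$

**Lemma 15 (Large jumps preserve weighted norms)** *Let $r=\kappa*R$. Uniformly over probability measures $R$ and $u\in L^2$,*

$$\int(\beta*u)^2/r\asymp\int u^2/r.$$

**Proof** If $F$ is moderate with rate $A$, then

$$\int F\kappa=\iint F(z+z')\,\sigma(dz')\beta(dz)\gtrsim\int e^{-A|z'|}\sigma(dz')\int F\,d\beta .$$

Thus $\int F\,d\beta\lesssim\int F\kappa$. The function $r$ is moderate with the same constants as $\kappa$. Consequently, uniformly in $x$ and $R$,

$$\int r(x-z)\frac{\theta(z)}{\kappa(z)}\,\beta(dz)\lesssim(\theta*r)(x)\lesssim r(x),\qquad\int\frac\kappa\theta\,d\beta\lesssim\int\frac{\kappa^2}\theta<\infty .$$

The Cauchy–Schwarz inequality and the first bound give

$$(\beta*|u|)^2(x)\lesssim r(x)\int\frac{u^2}r(x-z)\,\frac{\kappa(z)}{\theta(z)}\,\beta(dz).$$

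Dividing by $r$, integrating, and using the second bound, we get $\int(\beta*|u|)^2/r\lesssim\int u^2/r$. For the reverse inequality, apply this to $\beta*u$, and note that $|u|\le e^{2\lambda}\beta*|\beta*u|$ by (8). ∎

### A.3 Proof of Proposition 8

We use the short-time Fourier transform. Put $\gamma(y)=\pi^{-d/4}e^{-|y|^2/2}$ and $\gamma_{x,\omega}(y)=\gamma(y-x)e^{\mathrm i\omega\cdot y}$. Moyal's identity (Gröchenig, 2001, Section 3.2) states that, for $u,u'\in L^2$,

$$\langle u,u'\rangle=(2\pi)^{-d}\iint\langle u,\gamma_{x,\omega}\rangle\langle\gamma_{x,\omega},u'\rangle\,dx\,d\omega .$$

For positive functions $F,G$, define

$$N(u;F,G)^2=(2\pi)^{-d}\iint|\langle u,\gamma_{x,\omega}\rangle|^2F(x)^2G(\omega)^2\,dx\,d\omega\ \in[0,\infty].$$

In particular $N(u;1,1)=\|u\|$.

Call $v$ *tame on $T_b$* if it is holomorphic there, is positive and moderate on $\mathbb R^d$, and satisfies $|v(x+\mathrm iy)|\asymp v(x)$. The next lemma is a form of the lifting property of modulation spaces, which goes back to Feichtinger (see Gröchenig and Toft, 2009; Abdeljawad et al., 2017). We give a proof because we need uniform constants for exponential weights.

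**Lemma 16 (Lifting)** *Let $v$ be tame on $T_b$, let $F$ be moderate, and let $G$ be moderate with rate $B<b$. If $u,vu\in L^2$, then*

$$N(vu;F,G)\asymp N(u;vF,G).$$

*The constants depend only on $d$ and on the constants in the hypotheses.*

**Proof** Fix $b'\in(B,b)$, and consider

$$\langle\gamma_{x',\omega'},v\gamma_{x,\omega}\rangle=\int v(y)\gamma(y-x)\gamma(y-x')e^{\mathrm i(\omega'-\omega)\cdot y}\,dy .$$

Shift the contour by $\mathrm ib'(\omega'-\omega)/|\omega'-\omega|$. The exponential then has modulus $e^{-b'|\omega-\omega'|}$, and the moduli of the other factors change by bounded multiples. We also have $v(y)\lesssim v(x')e^{A|y-x'|}$ and

$$\gamma(y-x)\gamma(y-x')=\pi^{-d/2}e^{-|x-x'|^2/4}e^{-|y-(x+x')/2|^2}.$$

It follows that

$$|\langle\gamma_{x',\omega'},v\gamma_{x,\omega}\rangle|\lesssim v(x')\,e^{-|x-x'|^2/8}\,e^{-b'|\omega-\omega'|}.$$

Now apply Moyal's identity to $\langle vu,\gamma_{x,\omega}\rangle=\langle u,v\gamma_{x,\omega}\rangle$. Let $A'$ be the rate of $F$. Up to a constant, $F(x)G(\omega)|\langle vu,\gamma_{x,\omega}\rangle|$ is bounded by the convolution of $v(x)F(x)G(\omega)|\langle u,\gamma_{x,\omega}\rangle|$ with the integrable function

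$$e^{A'|x|-|x|^2/8}\,e^{-(b'-B)|\omega|}.$$

Young's inequality gives $N(vu;F,G)\lesssim N(u;vF,G)$. The reverse bound follows on replacing $(v,u,F)$ by $(1/v,vu,vF)$. ∎

We now prove the proposition. Write $W_0=W(\kappa*P,\kappa*Q)$.

*Step 1: the weight is tame.* Put $R_t=tP+(1-t)Q$ and $r_t=\kappa*R_t$. By (2), $\eta*R_t$ is holomorphic on $T_b$. At $x+\mathrm iy$, both its real part and its modulus are comparable to $r_t(x)$. The real part and modulus of its reciprocal are therefore comparable to $1/r_t(x)$. By (3),

$$w^2=\int_0^1\frac{1-t}{\eta*R_t}\,dt$$

extends holomorphically to $T_b$, with real part and modulus comparable to $W_0(x)$. Each $r_t$ is moderate with the constants of $\kappa$, and hence so is $W_0$. The principal square root $w$ is thus tame on $T_b$, and $w^2\asymp W_0$, uniformly in $P$ and $Q$.

*Step 2: $\widehat\sigma$ is tame on every tube.* Since $\widehat\kappa$ is moderate, $\psi$ grows at most linearly, so $\Sigma=0$. The function $\widehat\sigma$ is entire, and

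$$\big|\log|\widehat\sigma(\omega+\mathrm iy)|-\log\widehat\sigma(\omega)\big|\le\int_{|z|\le1}(\cosh(y\cdot z)-1)\,\Lambda(dz).$$

The right side is bounded for bounded $y$. By (8), $\widehat\sigma$ is moderate with rate $B$. This proves the claim. Since $\widehat\sigma$ is entire, $\sigma$ also has all exponential moments.

The unitary Fourier transform $\mathcal F$ satisfies $|\langle u,\gamma_{x,\omega}\rangle|=|\langle\mathcal Fu,\gamma_{\omega,-x}\rangle|$. Apply Lemma 16 to $\mathcal Fu$, with $v=\widehat\sigma$ and a sufficiently wide tube. For every moderate $F$ and every $u\in L^2$, we obtain

$$N(\sigma*u;F,1)\asymp N(u;F,\widehat\sigma).\tag{9}$$

*Step 3: exchanging the two operations.* Let $u\in L^2$ have compact support. Then $wu\in L^2$. Also $w(\sigma*u)\in L^2$, since $w$ is moderate and $\sigma$ has all exponential moments. Using (9) and Lemma 16 alternately,

$$\|\sigma*(wu)\|\asymp N(wu;1,\widehat\sigma)\asymp N(u;w,\widehat\sigma)\asymp N(\sigma*u;w,1)\asymp\|w(\sigma*u)\|.$$

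By (8), the left side is comparable to $\|\kappa*(wu)\|$. By Step 1 and Lemma 15, the square of the right side is comparable to

$$\int_0^1(1-t)\int\frac{(\sigma*u)^2}{r_t}\,dx\,dt\asymp\int_0^1(1-t)\int\frac{(\kappa*u)^2}{r_t}\,dx\,dt=\int(\kappa*u)^2W_0 .$$

This proves the proposition for $\mu=u\,dx$.

*Step 4: measures.* Mollify $\mu$ to obtain functions $u_\varepsilon\in L^2$ with supports in a fixed compact set. Then $\kappa*u_\varepsilon\to\kappa*\mu$ and $\kappa*(wu_\varepsilon)\to\kappa*(w\mu)$ pointwise. Since $\kappa$ is moderate, all these functions are bounded by a fixed multiple of $\kappa$, and $W_0\le1/(\kappa*Q)$ is bounded by a multiple of $1/\kappa$. Dominated convergence therefore applies to both sides. The dominating multiples depend on the measures, but the constants of Step 3 do not. ∎

### A.4 Proof of Theorem 10

Write $h=h_m$ and $F_h=h^{-d}F(\cdot/h)$. Let $g$ be the density of $Q$ and $G=\{g>0\}$, so that $f=0$ almost everywhere outside $G$. A subscript $m$ marks quantities computed from the sample.

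*Step 1: $\limsup\mathbf E\widehat I_m\le I$.* Put $\bar p=\kappa_h*f$, $\bar q=\kappa_h*g$ and $\varepsilon_m=\|\kappa\|_\infty/(mh^d)$. Since $\bar q$ is a product density,

$$\mathbf E\widehat I_m\le\mathbf ED_{\mathrm{KL}}(p_m\|\bar q)=D_{\mathrm{KL}}(\bar p\|\bar q)+\mathbf ED_{\mathrm{KL}}(p_m\|\bar p).$$

The first term is at most $I$, by data processing. We have $\mathbf Ep_m^2\le\bar p^2+\varepsilon_m\bar p$, so Jensen's inequality bounds the second by

$$\int\bar p\log(1+\varepsilon_m/\bar p)\le\frac{\varepsilon_m^a}a\int\bar p^{\,1-a},\qquad0<a<1.$$

Choose $a$ with $s(1-a)/a>d$. By Hölder's inequality and the moment assumption, the last integral is bounded uniformly in $h\le1$. This proves the claim.

*Step 2: convergence of the integrand in (4).* For any density and any kernel that is a probability density, the kernel estimate converges almost surely in $L^1$ when $h\to0$ and $mh^d\to\infty$ (Devroye, 1983). Thus $p_m$ and $\eta_h*P_m$ converge to $f$. Applying the result to the marginals, $q_m$ and $\eta_h*Q_m$ converge to $g$.

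It suffices to show that every subsequence has a further subsequence along which $\mathrm{LKMI}\to I$ almost surely. Choose one along which the four $L^1$ errors are almost surely summable, so that the estimates converge almost everywhere. Fatou's lemma in (4) gives $\liminf\widehat I_m\ge I$. If $I=\infty$, Theorem 7 finishes the proof.

Otherwise, this and Step 1 give $\mathbf E|\widehat I_m-I|\to0$. Passing to a further subsequence, we may fix an outcome for which also $\widehat I_m\to I$. Put

$$v_m=(p_m-q_m)W(p_m,q_m)^{1/2},\qquad v=1_G\,(f-g)W(f,g)^{1/2}.$$

Then $v_m\to v$ almost everywhere on $G$, and $\|v_m\|^2=\widehat I_m\to I=\|v\|^2$. Fatou's lemma forces $\|v_m1_{G^c}\|\to0$. Almost everywhere convergence together with convergence of norms now gives $v_m\to v$ in $L^2$.

*Step 3: moving the weight.* The sets

$$G_L=\{x\in G:\ |x|\le L,\ |f-g|(x)\le L,\ \inf_mq_m(x)\ge1/L\}$$

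increase to $G$, up to a null set. Let $\phi=(f-g)1_{G_L}$. On $G_L$ we have $w_m^2\asymp W(p_m,q_m)\le L$, and both functions converge almost everywhere to $W(f,g)$. Hence $w_m\phi\to v1_{G_L}$ in $L^2$, and so $\kappa_h*(w_m\phi)\to v1_{G_L}$ in $L^2$.

The functions $t_m=(\kappa_h*\phi)W(p_m,q_m)^{1/2}$ have the same limit in $L^2$. On $G_L$ this follows from the bounds just given. For the complement, Cauchy–Schwarz and $\theta_h*q_m\lesssim q_m$ give

$$t_m^2\le\frac{(\kappa_h*\phi)^2}{q_m}\lesssim(\kappa^2/\theta)_h*\frac{\phi^2}{q_m}\le L\,(\kappa^2/\theta)_h*\phi^2 .$$

The right side converges in $L^1$ to a multiple of $\phi^2$, which vanishes outside $G_L$.

Finally, apply Proposition 8, whose constants are scale invariant, to $P_m-Q_m-\phi\,dx$. This gives

$$\|\kappa_h*(w_m(P_m-Q_m))-\kappa_h*(w_m\phi)\|\lesssim\|v_m-t_m\|\to\|v1_{G\setminus G_L}\|.$$

Letting $L\to\infty$ shows that $\kappa_h*(w_m(P_m-Q_m))\to v$ in $L^2$. Hence $\mathrm{LKMI}\to\|v\|^2=I$. ∎

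### A.5 Proof of Lemma 11

We construct a small correction to $\sigma$ that makes it compactly supported. The construction is in the spirit of the multiplier theorem of Beurling and Malliavin (1962), but it is explicit and does not use that theorem. We work in the convolution algebra of finite signed measures, with unit $\delta$ and total variation norm $\|\cdot\|_1$.

For $j\ge0$, let $\Lambda_j$ be the restriction of $\Lambda$ to $\{2^{-j-1}<|z|\le2^{-j}\}$. Let $\lambda_j$ be its mass, and put $L_j=\lambda_j\delta-\Lambda_j$. Finite variation gives $V:=\sum_j2^{-j}\lambda_j<\infty$, and $\sigma$ is the weak limit of $e^{-L_0}*\dots*e^{-L_J}$.

Let $A$ be the rate of $\kappa$, and put $s=2e^A$. For an integer $t\ge0$, define

$$N_j=\lceil6s\lambda_j\rceil+j+t+1,\qquad Y_j=\sum_{l<N_j}\frac{(-L_j)^{*l}}{l!},\qquad E_j=e^{L_j}*Y_j.$$

Since $\|L_j\|_1\le2\lambda_j$ and $6s\log s\ge2+2s$,

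$$\|E_j-\delta\|_1\le e^{2\lambda_j}\sum_{l\ge N_j}\frac{(2\lambda_j)^l}{l!}\le e^{(2+2s)\lambda_j}s^{-N_j}\le s^{-j-t-1}.$$

The product $E=E_0*E_1*\cdots$ therefore converges in norm, and $\|E-\delta\|_1\le\exp(s^{-t})-1\le2s^{-t}$.

The measure $\sigma*E$ is the weak limit of $Y_0*\dots*Y_J$, and $Y_j$ is supported in the ball of radius $N_j2^{-j}$. Hence $\sigma*E$ is supported in the ball of radius

$$\sum_jN_j2^{-j}\le D_t:=6sV+6+2t.$$

Let $u=\sigma*\mu$, which is in $L^2$ by (8). The function $E*u$ vanishes where $\operatorname{dist}(x,S)>D_t$, so $u=(\delta-E)*u$ there. Thus

$$\int_{\operatorname{dist}(x,S)>D_t}u^2\le4s^{-2t}\|u\|^2 .$$

Put $r=\kappa*R$ and $\nu=\min_Sr$. Since $r$ is moderate, $1/r(x)\lesssim\nu^{-1}e^{A\operatorname{dist}(x,S)}$. Splitting the integral according to the distance from $S$,

$$\int\frac{u^2}r\lesssim\frac{\|u\|^2}\nu\Big(e^{AD_0}+4\sum_{t\ge0}e^{AD_{t+1}}s^{-2t}\Big)\lesssim\frac{\|u\|^2}\nu,$$

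because $e^{2A}s^{-2}=1/4$. Lemma 15 and (8) allow us to replace $u$ by $\kappa*\mu$ on both sides. ∎

### A.6 Proof of Theorem 12, Part 2

Here $\kappa$ denotes the common window and $d$ its dimension. The first step is the argument behind Krein's (1945) criterion in prediction theory. It uses the following result of Paley and Wiener (1934): if a non-zero $F\in L^2(\mathbb R)$ vanishes on a half-line, then $\int\big|\log|\widehat F(t)|\big|(1+t^2)^{-1}dt<\infty$.

*Step 1: translates from a half-space span $L^2$.* Since finite variation fails, we may order the coordinates so that $\Sigma_{11}>0$ or $\int(1-e^{-|z_1|})\,d\Lambda=\infty$. In either case, using (6) for the second,

$$\int\psi(t,\omega')(1+t^2)^{-1}dt=\infty\quad\text{for every }\omega'.\tag{10}$$

Let $\mathcal M$ be the set of signed measures of total mass zero with finitely many atoms, of rational mass, at rational points of $\{x_1<0\}$. We claim that $\{\kappa*\mu:\mu\in\mathcal M\}$ is dense in $L^2$.

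Its closure is a linear subspace. Suppose $\phi\in L^2$ is orthogonal to it. The continuous function $\kappa*\phi\in L^2$ is then constant on the half-space, and hence zero there. For almost every $\omega'$, it follows that $t\mapsto e^{-\psi(t,\omega')}\widehat\phi(t,\omega')$ is the Fourier transform of an $L^2$ function vanishing on a half-line. Minus the logarithm of its modulus is at least $\psi-|\widehat\phi|$, and $\widehat\phi(\cdot,\omega')\in L^2$. By (10) and the Paley–Wiener theorem, this function is zero. Thus $\phi=0$, which proves the claim.

*Step 2: failure of (5).* Fix $T>0$, and put $\tau(T)=\int_{x_1>T}\kappa$. Choose $\mu\in\mathcal M$ such that $u=\kappa*\mu$ is within $1/2$ of a unit vector of $L^2$ supported in $\{x_1>T\}$. Then $\|u\|^2\le9/4$ and $\int_{x_1>T}u^2\ge1/4$.

Let $J\subset\{x_1<0\}$ be a half-open cube with integer vertices that contains $\operatorname{supp}\mu$, and let $U$ be the uniform law on $J$. Put $c_0=2^{-d}\min_{[-1/2,1/2]^d}\kappa$. Then $\kappa*U\ge c_0/|J|$ on $J$, and $\kappa*U\le\tau(T)/|J|$ on $\{x_1>T\}$.

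Let $R$ be uniform on $J\cap N^{-1}\mathbb Z^d$, with $N$ chosen so that this lattice contains $\operatorname{supp}\mu$. A bounded density with a non-negative characteristic function is uniformly continuous. Hence $r=\kappa*R$ tends uniformly to $\kappa*U$ as $N\to\infty$. For large $N$ we have $\nu=\min_{\operatorname{supp}R}r\ge c_0/(2|J|)$, and $r\le2\tau(T)/|J|$ on $\{x_1>T\}$. Therefore

$$\frac\nu{\|u\|^2}\int\frac{u^2}r\ge\frac{c_0}{36\,\tau(T)}.\tag{11}$$

*Step 3: the samples.* For small rational $\varepsilon>0$, the measure $P=R\otimes R+\varepsilon\,\mu\otimes\mu$ is a finitely supported probability measure with rational masses. It is therefore the empirical measure of a sample, and both its marginals are $R$.

We have $p/q-1=\varepsilon\,(u/r)\otimes(u/r)$, and $u/r$ is bounded. The only non-zero $s_j$ is $\varepsilon\|u\|^2$. Expanding both functionals to second order in $\varepsilon$ gives

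$$\lim_{\varepsilon\to0}\frac{\widehat I}{\mathrm{KMI}}=\left(\frac\nu{\|u\|^2}\int\frac{u^2}r\right)^2.\tag{12}$$

Let $T\to\infty$, choosing $\varepsilon$ small enough for each $T$. Since $\tau(T)\to0$, the result follows from (11). ∎

### A.7 Proof of Theorem 13

*The bound.* Let $\kappa=\frac12e^{-|x|}$, and let $R$ and $\mu$ be supported on the finite set $S$. Put $u=\kappa*\mu$, $r=\kappa*R$ and $\nu=\min_Sr$. Off $S$, both $u$ and $r$ solve $y''=y$. We show that $\nu\int u^2/r\le2\int u^2$ on each component of $\mathbb R\setminus S$.

An unbounded component may be taken to be $(0,\infty)$. There $u=\alpha e^{-x}$ and $r\ge\nu e^{-x}$, so $\nu\int u^2/r\le\alpha^2=2\int u^2$.

A bounded component may be taken to be $(-a,a)$. The maximum principle gives $r\ge\nu\cosh x/\cosh a$, so it suffices to prove

$$\cosh a\int_{-a}^a\frac{u^2}{\cosh x}\,dx\le2\int_{-a}^au^2\,dx.$$

Cross terms vanish by parity, so we need only check $u=\cosh$ and $u=\sinh$. For $u=\cosh$, the two sides are $2\sinh a\cosh a$ and $2\sinh a\cosh a+2a$. For $u=\sinh$, the left side is

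$$\cosh a\Big(2\sinh a-\int_{-a}^a\frac{dx}{\cosh x}\Big)\le2\sinh a\cosh a-2a,$$

and the last expression equals the right side. This proves (5) with constant 2. The proof of Theorem 12 uses (5) only with $S=\operatorname{supp}R$, and so gives $\widehat I\le\log(1+8\,\mathrm{KMI})$.

*Sharpness.* Choose sets $Z\subset\mathbb Z/N\mathbb Z$ with $N/|Z|\to1+8t$, such that

$$\rho_j=\frac1{|Z|}\Big|\sum_{a\in Z}e^{2\pi\mathrm iaj/N}\Big|$$

tends to zero uniformly in $j\ne0$. By Hoeffding's inequality and a union bound, random sets of density $1/(1+8t)$ have these properties. Parseval's identity gives $\sum_{j\ne0}\rho_j^2=N/|Z|-1\to8t$.

Take the sample of all points $(Da,Da')$ with $a,a'\in\{0,\dots,N-1\}$ and $a-a'\in Z$ modulo $N$. The matrix of masses of $P-Q$ is circulant, with singular values $0$ and $\rho_j/N$ for $j\ne0$.

Let $D\to\infty$ with $N$ fixed. The functions $2\kappa(\cdot-Da)$ become orthonormal, so $s_j\to\rho_j/(4N)$, while $\nu\to1/(2N)$. Hence

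$$\mathrm{KMI}\to-\frac12\sum_{j\ne0}\log(1-\rho_j^2/4).$$

Also $\widehat I\to\log(N/|Z|)$, the mutual information of the unsmoothed sample. Indeed, data processing gives the upper bound. It gives the lower bound too, since rounding to the nearest multiple of $D$ removes the smoothing with probability tending to one. As $N\to\infty$, the two limits tend to $t$ and $\log(1+8t)$. ∎

## Appendix B. Discussion of the Earlier Bounds

We show that neither earlier functional in Table 1 is comparable to $\widehat I$, even for the Laplace window near independence.

For the KMI, use (12) with $\mu=\delta_0-\delta_1$. Let $R$ give mass at least $1/3$ to each of $0$ and $1$, and have one further atom. As this atom moves away and its mass tends to zero, $\nu\to0$ while $\int u^2/r$ stays bounded. Thus $\mathrm{KMI}/\widehat I$ is unbounded.

For normalised kernels, the mutual information of Bach (2022) evaluated on a sample is

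$$S(\mathbf K_1/m)+S(\mathbf K_2/m)-S(\mathbf K_1\circ\mathbf K_2/m),$$

where $S$ is the von Neumann entropy and $\circ$ the entrywise product. Take the sample $\{(0,0),(\varepsilon,\varepsilon)\}$, and use any normalised, non-constant, continuous, translation invariant kernel for both variables. Its value at $\varepsilon$ is $1-2t$, where $t\gtrsim\varepsilon^2$ as $\varepsilon\to0$ by Bochner's theorem. With $H_2$ the binary entropy, the functional equals

$$2H_2(t)-H_2(2t(1-t))\sim2t\log2\gtrsim\varepsilon^2.$$

On the other hand, $P-Q=\frac14(\delta_0-\delta_\varepsilon)^{\otimes2}$. For the Laplace window this gives $|p/q-1|\lesssim\varepsilon^2$, and so $\widehat I\lesssim\varepsilon^4$.

## References

A. Abdeljawad, S. Coriasco, and J. Toft. Liftings for ultra-modulation spaces, and one-parameter groups of Gevrey type pseudo-differential operators. arXiv:1712.04338, 2017.

F. Bach. Information theory with kernel methods. arXiv:2202.08545, 2022.

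F. Bach. A spectral framework for closed-form relative density estimation. arXiv:2605.10668, 2026.

F. Bach and M. Jordan. Kernel independent component analysis. *Journal of Machine Learning Research*, 3:1–48, 2002.

A. Beurling and P. Malliavin. On Fourier transforms of measures with compact support. *Acta Mathematica*, 107:291–309, 1962.

L. Devroye. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics*, 11:896–904, 1983.

K. Fukumizu, A. Gretton, X. Sun, and B. Schölkopf. Kernel measures of conditional dependence. In *Advances in Neural Information Processing Systems*, volume 20, pages 489–496, 2008.

A. Gretton, O. Bousquet, A. Smola, and B. Schölkopf. Measuring statistical dependence with Hilbert–Schmidt norms. In *Algorithmic Learning Theory*, pages 63–77, 2005a.

A. Gretton, R. Herbrich, A. Smola, O. Bousquet, and B. Schölkopf. Kernel methods for measuring independence. *Journal of Machine Learning Research*, 6:2075–2129, 2005b.

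K. Gröchenig. *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.

K. Gröchenig and J. Toft. Isomorphism properties of Toeplitz operators and pseudo-differential operators between modulation spaces. arXiv:0905.4954, 2009.

E. Grosswald. The Student t-distribution of any degree of freedom is infinitely divisible. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 36:103–109, 1976.

J. Jung and C. Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202, 2026.

A. Kolchinsky and B. D. Tracey. Estimating mixture entropy with pairwise distances. arXiv:1706.02419, 2017.

M. G. Krein. On a problem of extrapolation of A. N. Kolmogorov. *Doklady Akademii Nauk SSSR*, 46:306–309, 1945.

R. Lyons. Distance covariance in metric spaces. *Annals of Probability*, 41:3284–3305, 2013.

F. Nielsen and K. Sun. Guaranteed bounds on the Kullback–Leibler divergence of univariate mixtures using piecewise log-sum-exp inequalities. arXiv:1606.05850, 2016.

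R. Paley and N. Wiener. *Fourier Transforms in the Complex Domain*. American Mathematical Society, 1934.

K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

Z. Szabó and B. K. Sriperumbudur. Characteristic and universal tensor product kernels. *Journal of Machine Learning Research*, 18, 2018.

N. Xu, F. Liu, and D. J. Sutherland. Learning representations for independence testing. arXiv:2409.06890, 2024.
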